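\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\lmmse}{\operatorname{lmmse}}

\begin{document}
\allowdisplaybreaks

\title{The Berger--Tung Benchmark Is the Exact Limit of Distributed Compression in Large Rayleigh Networks with Local Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer-forcing source coding and other schemes for compression at relays are judged by their gap to the Berger--Tung benchmark. The benchmark is only an achievable rate, and the known converses meet it only at high resolution or for special covariance matrices. We prove that it is the true limit in a large network with real i.i.d.\ Rayleigh fading. The numbers of relays and users grow proportionally at a fixed signal-to-noise ratio. Each relay knows at most its own channel vector, and the decoder knows the whole channel matrix. At every distortion level, if the rate per relay is below the benchmark by a fixed amount, the outage probability tends to one for all codes of all block lengths. Above the benchmark it can be made to tend to zero. This holds for the mean squared error of the relay observations and for that of the transmitted signals, so it also solves the vector Gaussian CEO problem in this regime. The main tool is a lemma stating that, after a small amount of side information is revealed, linear estimation of a random projection of an arbitrary random matrix is nearly optimal, uniformly in the number of columns.
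\end{abstract}

\section{Introduction}

Integer-forcing (IF) source coding \cite{OE} compresses correlated Gaussian sources with identical lattice encoders and leaves all use of the covariance matrix to the decoder. Domanovitz and Erez \cite{DE} bounded the probability that its rate exceeds the Berger--Tung benchmark by a given amount. Their principal application is a cloud radio access network with i.i.d.\ Rayleigh fading, in which relays compress their received signals for a central decoder. The same benchmark is used for this network in \cite{EN}.

As noted in \cite{OE,DE}, the benchmark is not a converse. It is the rate of one scheme, namely Gaussian quantization followed by binning \cite{Berger,Tung}. That scheme is optimal for two sources \cite{WTV} and for the scalar CEO problem \cite{Oohama05,PTR}. For many sources, the outer bounds of \cite{WCW,YX,Oohama14,EU} meet it under matching conditions, which hold at high resolution or for covariance matrices of special structure. For other quadratic distortion measures, lattice codes can beat it \cite{KP}. It is therefore unclear whether a small gap to the benchmark means a small gap to the best possible scheme.

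The present work settles this question for large Rayleigh networks. We allow arbitrary encoders, arbitrary block lengths and common randomness. Each relay may know its own channel vector but not those of the other relays. This class contains IF source coding and equal-rate Berger--Tung coding. We show that, as the numbers of relays and users grow proportionally at a fixed signal-to-noise ratio (SNR), the benchmark is the exact threshold for outage at every distortion level. The same threshold applies when the decoder estimates the transmitted signals, which is the vector CEO problem. There the threshold can exceed the sum-rate outer bound of \cite{Oohama14,EU} by arbitrarily many bits per relay.

The proof follows the cavity method \cite{MPV}, in the spirit of the analysis of random linear estimation in \cite{RP}. We remove one relay and ask what the other messages say about its input. That input is a noisy random projection of the transmitted signals, and random projections tend to be Gaussian \cite{DF,Reeves}. The difficulty is the block length. One channel vector is reused for all $n$ samples, and $n$ may be arbitrarily large compared with the size of the network. The cited limit theorems do not cover this regime, in which long structured codes operate.

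Lemma~\ref{lem:linear} gives a substitute that is uniform in $n$. It uses the rotation of two independent copies, as in \cite{GN}, and a Hermite expansion of an almost additive function, as in \cite{Brown}. Revealing a small random amount of side information to stabilize a posterior law is an idea taken from \cite{Montanari,Eldan,EM}. To our knowledge, the lemma and the resulting converse are new.

Section~\ref{sec:model} sets up the problem and recalls the benchmark. Section~\ref{sec:main} states the threshold and compares it with earlier bounds. Section~\ref{sec:linear} proves the linearity lemma, and Section~\ref{sec:converse} derives the converse from it. Two supporting proofs are in the appendices.

\section{Problem Formulation and Background}
\label{sec:model}

Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $P,\beta\in(0,\infty)$ are fixed, $K\to\infty$ and $M/K\to\beta$.

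\subsection{Distributed Compression at the Relays}

We use the real channel model of \cite[Sec.~IV-A]{DE}. The $M$ users transmit the rows of a matrix $S\in\R^{M\times n}$ with i.i.d.\ $\mathcal N(0,1)$ entries. The channel matrix $H\in\R^{K\times M}$ has i.i.d.\ $\mathcal N(0,P/M)$ entries and rows $h_k^T$, and is constant over the block. Relay $k$ receives
\begin{align}
x_k=z_k+w_k,\qquad z_k=S^Th_k,\qquad w_k\sim\mathcal N(0,I_n),
\end{align}
where $S,H,w_1,\ldots,w_K$ are independent. Given $H$, the relays observe $n$ independent samples of a Gaussian vector with covariance matrix $\Sigma=I+HH^T$.

\begin{definition}
A \emph{local code} consists of a block length $n$, a common random variable $\omega$ independent of the variables above, and measurable encoders
\begin{align}
J_k=\mathcal E_k(x_k,h_k,\omega)\in\mathbb N,\qquad k=1,\ldots,K.
\end{align}
The decoder knows $J=(J_1,\ldots,J_K)$, $H$ and $\omega$.
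\end{definition}

For each value of $H$, let $R(H)$ be the entropy of $J$ given $\omega$, divided by $Kn$. If every relay uses at most $e^{nR}$ indices, then $R(H)\le R$. A lower bound on $R(H)$ also covers unequal rates, as well as an ideal Slepian--Wolf stage designed with knowledge of $H$. The distortions of the optimal decoder are
\begin{align}
D_x(H)&=\frac1{Kn}\sum_{k}\E\big[\|x_k-\E[x_k|J,H,\omega]\|^2\,\big|\,H\big],\\
D_s(H)&=\frac1{Mn}\E\big[\|S-\E[S|J,H,\omega]\|_F^2\,\big|\,H\big].
\end{align}
A code is in outage when the relevant distortion exceeds its target.

\subsection{The Berger--Tung Benchmark}

For quantization noise of variance $1/t$, the benchmark of \cite{OE,DE} is the sum rate
\begin{align}
R_{\rm BT}(H,t)=\tfrac12\log\det(I+t\Sigma).
\end{align}
We write $\tau=t/(1+t)$, and denote by $\Sigma_{\mathcal I}$ the principal submatrix of $\Sigma$ indexed by $\mathcal I$.

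\begin{theorem}[Berger--Tung \cite{Berger,Tung}, Gaussian test channels]
\label{thm:BT}
Fix $H$ and $t>0$. Suppose that every nonempty $\mathcal I\subseteq\{1,\ldots,K\}$ satisfies
\begin{align}
|\mathcal I|R>\tfrac12\log\det(I+t\Sigma)-\tfrac12\log\det(I+t\Sigma_{\mathcal I^c}).
\label{eq:subsets}
\end{align}
Then, as $n\to\infty$, random quantization and binning at rate $R$ per relay attains
\begin{align}
D_x(H)\le\tfrac1K\tr(\Sigma^{-1}+tI)^{-1}+o(1),\qquad
D_s(H)\le\tfrac1M\tr(I+\tau H^TH)^{-1}+o(1).
\label{eq:BTdist}
\end{align}
\end{theorem}

In this scheme, encoder $k$ depends on $H$ only through the variance $1+\|h_k\|^2$ of its own input. With the codebooks included in $\omega$, it is a local code.

\subsection{The Large-System Limit}

For $t\in[0,\infty]$, let $v=v(t)\in(0,P]$ be the unique positive solution of
\begin{align}
\beta\Big(1-\frac vP\Big)=\frac{tv}{1+t(1+v)},
\label{eq:MP}
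\end{align}
and define
\begin{align}
r(t)&=\frac12\log\big(1+t(1+v)\big)+\frac\beta2\Big(\frac vP-1-\log\frac vP\Big),\\
d_x(t)&=\frac{1+v}{1+t(1+v)},\qquad d_s(t)=\frac vP .
\end{align}
Values at $t=\infty$ are understood as limits, so $r(\infty)=\infty$.

By the Marchenko--Pastur theorem \cite{VS,BS}, the empirical spectral distribution of $\Sigma$ converges in probability. As a result, $R_{\rm BT}(H,t)/K\to r(t)$, and the two normalized traces in \eqref{eq:BTdist} tend to $d_x(t)$ and $d_s(t)$. Moreover, $\|H\|$ converges in probability and $\E\|H\|^4$ is bounded.

Eliminating $t$ by \eqref{eq:MP} expresses $r$ in terms of $D=d_s$:
\begin{align}
r=\frac\beta2(D-1-\log D)-\frac12\log\Big(1-\beta(1-D)\Big(1+\frac1{PD}\Big)\Big).
\label{eq:ceo}
\end{align}

\begin{lemma}
\label{lem:convex}
On $0\le t<\infty$, both $d_x$ and $d_s$ are strictly decreasing, and $r$ is a convex decreasing function of either of them.
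\end{lemma}

\begin{proof}
By \eqref{eq:MP}, $v(t)$ is strictly decreasing. The function $(1-D)(1+1/(PD))$ is convex and decreasing in $D$, and hence so is \eqref{eq:ceo}.

For $d_x$, let $\lambda$ follow the limiting spectral law of $\Sigma$ and put $c=\lambda/(1+t\lambda)$. Then $r'=\frac12\E c$ and $d_x'=-\E c^2$. The derivative of $\E c/\E c^2$ in $t$ has the sign of $2\E c\,\E c^3-(\E c^2)^2$, which is positive by the Cauchy--Schwarz inequality. The slope $r'/d_x'$ therefore increases with $d_x$.
\end{proof}

\section{The Outage Threshold}
\label{sec:main}

Our main result is the following converse.

\begin{theorem}
\label{thm:converse}
Fix $t_0\in(0,\infty)$ and $\varepsilon>0$. For every sequence of local codes, with arbitrary block lengths $n=n(K)$,
\begin{align}
\Pr\Big(R(H)\le r(t_0)-\varepsilon\ \text{ and }\ \big[D_x(H)\le d_x(t_0)\ \text{ or }\ D_s(H)\le d_s(t_0)\big]\Big)\longrightarrow0 .
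\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
See Section~\ref{sec:converse}.
\end{proof}

The converse is matched by codes with equal rates.

\begin{theorem}
\label{thm:direct}
Fix $t_0\in(0,\infty)$ and $R>r(t_0)$. There is a sequence of local codes, with at most $e^{nR}$ indices per relay, for which
\begin{align}
\Pr\big(D_x(H)\le d_x(t_0)\ \text{ and }\ D_s(H)\le d_s(t_0)\big)\longrightarrow1 .
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

Thus, for any permitted outage probability in $(0,1)$, the least rate per relay at which a local code meets either distortion target tends to $r(t_0)$. For the CEO problem, the limiting rate--distortion function is \eqref{eq:ceo}.

\subsection{Comparison with Earlier Bounds}

For the CEO problem, the sum-rate inequality in the outer bounds of \cite{Oohama14,EU} is
\begin{align}
KR\ge\min\Big\{-\tfrac12\log\det E-\tfrac12\sum_k\log(1-\tau_k)\Big\}.
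\label{eq:old}
\end{align}
The minimum is over $\tau_k\in[0,1)$ and matrices $E\succeq(I+\sum_k\tau_kh_kh_k^T)^{-1}$ with $\tr E\le MD$. This bound also holds for encoders that know all of $H$.

Take $\beta<1$ and $D<1$. The least eigenvalue of $H^TH$ tends to $P(\beta^{-1/2}-1)^2$ \cite{BS}. For large $P$, the choice $E=DI$ is then feasible with $\tau_k=O(1/P)$. So \eqref{eq:old} gives at most $\frac\beta2\log\frac1D+O(1/P)$ per relay. As $P\to\infty$, the threshold \eqref{eq:ceo} exceeds this value by
\begin{align}
-\tfrac12\log\big(1-\beta(1-D)\big)-\tfrac12\beta(1-D).
\end{align}
This difference is positive, and it is unbounded as $\beta(1-D)\to1$.

For $D_x$, the curve $(r,d_x)$ has the same form as the random-coding curve found in \cite{HOP} for a point-to-point problem with an unknown distortion metric. By \cite[Theorem~3]{HOP}, it lies within $0.11$ bit per relay of reverse water-filling. Theorem~\ref{thm:converse} shows that local codes cannot recover any part of the gap between these two curves.

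\subsection{Application: Integer-Forcing Source Coding}

IF encoders do not use $H$, so they form a local code. When IF decoding succeeds, it yields the observations plus independent white quantization noise \cite{OE}. A linear filter then gives the distortions \eqref{eq:BTdist}. For Rayleigh fading, the excess rate over $R_{\rm BT}$ studied in \cite{DE} is therefore the excess sum rate over the best local code, up to a term $o(K)$.

\section{Linear Estimation Along a Random Direction}
\label{sec:linear}

\subsection{A Bound That Is Uniform in the Block Length}

In this subsection, $S$ is any random $M\times n$ matrix with finite second moments, and $\G$ is the $\sigma$-field generated by any observation of it.

A \emph{probe} is a pair $\xi=(h,w)$ that has the law of $(h_1,w_1)$ and is independent of $S$ and of the observations. Put $z=S^Th$ and $x=z+w$, and define
\begin{align}
\mmse(\G)=\tfrac1n\E\|z-\E[z|\G,h,x]\|^2 .
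\end{align}
Let $\lmmse(\G)$ be the least normalized error among estimators that are affine in $x$, with coefficients measurable with respect to $(\G,h)$. Both quantities can only decrease when $\G$ grows. The estimator $x$ shows that $\mmse\le\lmmse\le1$.

We use two kinds of side information, each with its own independent randomness:
\begin{itemize}
\item An \emph{auxiliary antenna} is a pair $(g,y)$ with $y=S^Tg+w'/\sqrt2$, where $(g,w')$ has the law of a probe.
\item A \emph{weak view of strength $\eta$} is $S+B/\sqrt\eta$, where $B$ has i.i.d.\ $\mathcal N(0,1)$ entries.
\end{itemize}

\begin{lemma}
\label{lem:linear}
Let $\G'$ be $\G$ together with one auxiliary antenna, and let $\G''$ be $\G'$ together with a weak view of strength $\eta\in(0,1]$. Put $\delta=\mmse(\G)-\mmse(\G')$. Then
\begin{align}
\lmmse(\G'')\le\mmse(\G)+C\sqrt{\delta/\eta}+2/M,
\end{align}
where $C$ depends only on $P$.
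\end{lemma}

\begin{proof}
Write $\phi(h,x)=\E[z|\G,h,x]$ and $F(\xi)=\phi(h,S^Th+w)$. Given $(S,\G)$, this is a function of the Gaussian vector $\xi$. We show that $F$ is nearly linear, and then that its linear part can be evaluated from $\G''$, $h$ and $x$ by a map affine in $x$.

\emph{Step 1: $F$ is nearly additive.}
Let $\xi_1,\xi_2$ be independent probes and put $\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$. Then $\xi_+,\xi_-$ are also independent probes, and
\[
\mathcal H:=\G\vee\sigma(h_1,x_1,h_2,x_2)=\G\vee\sigma(h_+,x_+,h_-,x_-).
\]
For $i\in\{1,2,+\}$, the quantity $\E\|\E[z_i|\mathcal H]-F(\xi_i)\|^2$ is the decrease in error due to observing the other probe of the pair. That observation is a degraded auxiliary antenna, so the decrease is at most $n\delta$. Since $z_+=(z_1+z_2)/\sqrt2$,
\begin{align}
\E\Big\|F(\xi_+)-\frac{F(\xi_1)+F(\xi_2)}{\sqrt2}\Big\|^2\le(1+\sqrt2)^2n\delta .
\label{eq:additive}
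\end{align}

\emph{Step 2: $F$ is nearly linear.}
Given $(S,\G)$, expand $F=\sum_{p\ge0}F_p$ into Hermite components of degree $p$. Averaging the vector in \eqref{eq:additive} over $\xi_2$ gives
\[
(1-\sqrt2)F_0+\sum_{p\ge2}(2^{-p/2}-2^{-1/2})F_p(\xi_1).
\]
These terms are orthogonal, and every coefficient exceeds $1/5$ in absolute value. Hence
\begin{align}
F(h,w)=\Psi h+\Phi w+N(h,w),\qquad \E\|N(\xi)\|^2\le150\,n\delta,
\label{eq:hermite}
\end{align}
where the matrices $\Psi$ and $\Phi$ are functions of $(S,\G)$.

\emph{Step 3: the auxiliary antenna nearly determines $\Phi$.}
Let $u\sim\mathcal N(0,I_n)$ be independent of everything else, and define the $\G'$-measurable matrix
\[
\Phi^*=\sqrt2\,\E_u\big[\phi(g,y+u/\sqrt2)\,u^T\big].
\]
Here $\phi(g,y+u/\sqrt2)=F(g,(w'+u)/\sqrt2)$, so $\Phi^*-\Phi=\sqrt2\,\E_u[N(g,(w'+u)/\sqrt2)\,u^T]$. Bessel's inequality gives
\begin{align}
\E\|\Phi^*-\Phi\|_F^2\le300\,n\delta .
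\label{eq:phistar}
\end{align}

\emph{Step 4: an affine estimator.}
Let $(h,w)$ be the probe to be estimated. Put $b^2=\eta/(4+4P)$ and $c^2=1-b^2$. The event $\mathcal A=\{\|h\|^2\le2+2P\}$ has probability at least $1-2/M$, by Chebyshev's inequality.

Applying the weak view to $h$ gives $z$ plus white noise of variance $\|h\|^2/\eta$. On $\mathcal A$ this variance is at most $1/(2b^2)$. By adding independent noise to this vector, and also to $cy$, we can form
\[
x^\circ=z+\frac{w^\circ}{\sqrt2\,b},\qquad y^\circ=cS^Tg+\frac{w''}{\sqrt2}.
\]
Here $w''$ and $w^\circ$ are standard Gaussian, and $w^\circ$ is independent of $(S,\G,h,w,g,w',w'')$. Outside $\mathcal A$, for the analysis only, define $x^\circ$ by the same formula with a fresh $w^\circ$.

Given $(S,\G)$, each of the pairs $\xi^\pm=(cg\pm bh,(w''\pm w^\circ)/\sqrt2)$ has the law of a probe. On $\mathcal A$, the values $F(\xi^\pm)=\phi(cg\pm bh,\,y^\circ\pm bx^\circ)$ can be computed without $x$. Thus
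\[
\hat z=\frac{F(\xi^+)-F(\xi^-)}{2b}+\Phi^*(x-x^\circ)
\]
is affine in $x$. Substituting \eqref{eq:hermite} gives
\[
\hat z-F(h,w)=(\Phi^*-\Phi)(x-x^\circ)+\frac{N(\xi^+)-N(\xi^-)}{2b}-N(h,w).
\]
The vector $x-x^\circ=w-w^\circ/(\sqrt2b)$ is white and independent of $\Phi^*-\Phi$. So \eqref{eq:hermite} and \eqref{eq:phistar} yield $\E\|\hat z-F(h,w)\|^2\le C_1n\delta/\eta$, with $C_1$ depending only on $P$.

Use $\hat z$ on $\mathcal A$ and $x$ outside $\mathcal A$. Independent randomization does not improve the best affine estimator, and therefore
\[
\lmmse(\G'')\le\big(\sqrt{\mmse(\G)}+\sqrt{C_1\delta/\eta}\big)^2+2/M .
\]
This proves the lemma when $\delta\le\eta$. When $\delta>\eta$, it follows from $\lmmse\le1$.
\end{proof}

\subsection{Removing One Relay}

We return to the network and fix a local code. Reveal to the decoder $j$ auxiliary antennas $(g_i,y_i)$ and the process
\[
Y_s=sS+B_s,\qquad 0\le s\le\gamma,
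\]
where $B$ is an independent standard Brownian motion in $\R^{M\times n}$.

Let $\G_k$ be generated by this side information, by $\omega$, and by $(h_l,J_l)$ for $l\ne k$. Put
\[
\G_k^*=\G_k\vee\sigma(h_k),\qquad \F=\G_k^*\vee\sigma(J_k).
\]
Then $\F$ is the decoder's total information. It does not depend on $k$, and
\begin{align}
\sigma(H)\subseteq\G_k^*\subseteq\F\subseteq\G_k^*\vee\sigma(x_k).
\label{eq:nested}
\end{align}
Because the code is local, $(h_k,w_k)$ is independent of $(S,\G_k)$. In other words, relay $k$ is a probe for $\G_k$.

For any random vector or matrix $U$, write $\tilde U=U-\E[U|\F]$. Define the $n\times n$ matrices
\begin{align}
V_k&=\Cov(z_k|\G_k^*), & A_k&=V_k(I+V_k)^{-1},\\
V&=\tfrac PM\E[\tilde S^T\tilde S|\F], & A&=V(I+V)^{-1}.
\end{align}
With $\bar z_k=\E[z_k|\G_k^*]$, the best affine estimator of $z_k$ from $x_k$ is $\bar z_k+A_k(x_k-\bar z_k)$. Its difference from the conditional mean is
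\begin{align}
\rho_k=\E[z_k|\G_k^*,x_k]-\bar z_k-A_k(x_k-\bar z_k).
\label{eq:rho}
\end{align}

The next lemma says that, on average over the relays, $\rho_k$ is negligible and $A_k$ is close to the common matrix $A$.

\begin{lemma}
\label{lem:cavity}
For every local code there are $j\le\lceil K^{1/2}\rceil$ and $0<\gamma\le2K^{-1/8}$ such that, with probability $1-O(K^{-1/16})$ over $H$,
\begin{align}
\Delta_1&:=\frac1{Kn}\sum_k\E\big[\|\rho_k\|^2\,\big|\,H\big]\le K^{-1/16},\\
\Delta_2&:=\frac1{Kn}\sum_k\E\big[\|A_k-A\|_F^2\,\big|\,H\big]\le K^{-7/16},\\
\Delta_3&:=\frac1{Kn}\sum_k\E\big[\|\Cov(z_k|\F)\|_F^2\,\big|\,H\big]\le K^{3/16}.
\end{align}
The implied constant does not depend on the code or on $n$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cavity}.
\end{proof}

\section{Proof of the Converse}
\label{sec:converse}

We show that, in the limit, a local code does no better than time sharing among Berger--Tung codes. The time-sharing law will be the spectral distribution of $A$.

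Suppose that \eqref{eq:main} fails. Along a subsequence we can then choose deterministic matrices $H=H_K$ with the following properties:
\begin{itemize}
\item the event in \eqref{eq:main} occurs, always with the same one of its two distortion conditions;
\item the bounds of Lemma~\ref{lem:cavity} hold;
\item $\|H\|$ is bounded, and the spectral distribution of $\Sigma$ tends to its Marchenko--Pastur limit.
\end{itemize}
In this section, all expectations and information quantities are conditioned on these matrices.

Define finite measures on $[0,1]$ by
\begin{align}
\nu_K(f)=\frac1{Kn}\sum_k\E\tr f(A_k),\qquad
\mu_K(f)=\frac1{Kn}\sum_k\E\big[\tilde x_k^Tf(A_k)\tilde x_k\big].
\end{align}
The first is a probability measure, and $\mu_K(1)\le D_x(H)\le\|\Sigma\|$. Pass to a further subsequence along which $\nu_K\to\nu$ and $\mu_K\to\mu$ weakly, and $\E\|\tilde S\|_F^2/(Mn)\to D_*$. Side information cannot increase the distortions, so
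\begin{align}
\mu(1)\le d_x(t_0)\quad\text{or}\quad D_*\le d_s(t_0).
\label{eq:success}
\end{align}

We denote the variable in $[0,1]$ by $a$. For symmetric matrices and Lipschitz $f$, we have $\|f(A)-f(A_k)\|_F\le\mathrm{Lip}(f)\|A-A_k\|_F$. Since $\Delta_2\to0$, it follows that $\frac1n\E\tr f(A)\to\nu(f)$ for every continuous $f$.

\subsection{Identities at a Single Relay}

Let $\zeta_k=z_k-\E[z_k|\G_k^*,x_k]$. By \eqref{eq:nested} and \eqref{eq:rho},
\begin{align}
\tilde z_k=A_k\tilde x_k+\zeta_k+\tilde\rho_k,\qquad
\tilde w_k=(I-A_k)\tilde x_k-\zeta_k-\tilde\rho_k .
\end{align}
The vector $\zeta_k$ is orthogonal to every square-integrable function of $(\G_k^*,x_k)$, and in particular to $f(A_k)\tilde x_k$. The sum $\zeta_k+\rho_k$ is the error of the best affine estimator. Given $\G_k^*$, it has mean zero and covariance $V_k-V_k(I+V_k)^{-1}V_k=A_k$.

Since $\Delta_1\to0$, the terms containing $\rho_k$ or $\tilde\rho_k$ vanish in the limit by the Cauchy--Schwarz inequality. Hence, for continuous $f$,
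\begin{align}
\frac1{Kn}\sum_k\E\big[\tilde z_k^Tf(A_k)\tilde w_k\big]&\longrightarrow\mu\big(a(1-a)f\big)-\nu(af),
\label{eq:zw}\\
\frac1{Kn}\sum_k\E\|\tilde w_k\|^2&\longrightarrow\mu\big((1-a)^2\big)+\nu(a).
\label{eq:ww}
\end{align}
Also, $\E[\tilde x_k\tilde x_k^T|\G_k^*]\preceq\Cov(x_k|\G_k^*)=(I-A_k)^{-1}$. Testing against $(I-A_k)f(A_k)$ with $f\ge0$ gives the inequality of measures
\begin{align}
(1-a)\mu\le\nu .
\label{eq:dom}
\end{align}

\subsection{An Identity That Couples the Relays}

Condition on $\F$ and on all of $x_1,\ldots,x_K$. Then $S$ is Gaussian, and the gradient of its negative log-density is
\[
\Xi=S-\sum_kh_kw_k^T-\Xi',\qquad \Xi'=\sqrt2\sum_{i\le j}g_i(w_i')^T+B_\gamma .
\]
Integration by parts shows that $\Xi$ has conditional mean zero and that $S^T\Xi$ has conditional mean $MI_n$. Hence $\E[\tilde S^T\Xi|\F]=MI_n$, which reads
\begin{align}
M\Big(I-\frac VP\Big)=-\sum_k\E[\tilde z_k\tilde w_k^T|\F]-\E[\tilde S^T\Xi'|\F].
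\label{eq:stein}
\end{align}

Let $f$ be a polynomial. Multiply \eqref{eq:stein} by the $\F$-measurable matrix $f(A)$, and take the expected trace. The last term contributes $o(Kn)$, because $\E\|\tilde S\|_F^2\le Mn$ and $\E\|\Xi'\|_F^2=n(2Pj+M\gamma)=o(Kn)$.

In the $k$th summand we replace $f(A)$ by $f(A_k)$. The difference $E_k=f(A)-f(A_k)$ is $\F$-measurable, so
\[
\big|\E[\tilde z_k^TE_k\tilde w_k]\big|^2\le n\,\E\tr\big(E_k^2\Cov(z_k|\F)\big)
\le C_f\,n\,\E\big[\|A-A_k\|_F\|\Cov(z_k|\F)\|_F\big].
\]
The total error is $O\big(Kn(\Delta_2\Delta_3)^{1/4}\big)=o(Kn)$. By \eqref{eq:zw},
\begin{align}
\frac M{Kn}\E\tr\Big[f(A)\Big(I-\frac VP\Big)\Big]\longrightarrow\nu(af)-\mu\big(a(1-a)f\big).
\end{align}

We use this limit twice. The choice $f=1$ gives
\begin{align}
\beta(1-D_*)=\nu(a)-\mu\big(a(1-a)\big).
\label{eq:fone}
\end{align}
Next let $f$ range over the polynomial multiples of $1-a$. Since $(I-A)V=A$, we obtain the identity of measures
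\begin{align}
a(1-a)^2\mu=\Big[a(1-a)-\beta\Big(1-a-\frac aP\Big)\Big]\nu .
\label{eq:measure}
\end{align}

\subsection{The Distortions}

Evaluating \eqref{eq:measure} on $\{0\}$ and on $\{1\}$ shows that $\nu$ has no mass at either point. By \eqref{eq:dom}, $\mu(\{0\})=0$ as well. Hence
\begin{align}
(1-a)\mu=\big(1-\alpha(a)\big)\nu,\qquad \alpha(a):=\beta\Big(\frac1a-\frac1{P(1-a)}\Big).
\label{eq:alpha}
\end{align}
Positivity of $\mu$ and \eqref{eq:dom} imply that $0\le\alpha\le1$ holds $\nu$-almost everywhere.

The function $\alpha$ is strictly decreasing on $(0,1)$. On the interval where $0\le\alpha\le1$, put
\[
t(a)=\frac{(1-a)\alpha(a)}{1-\alpha(a)}\in[0,\infty].
\]
Extend $t$ by $\infty$ to the left of this interval and by $0$ to its right. On the interval, substitution shows that $v=a/(1-a)$ solves \eqref{eq:MP} for $t=t(a)$, both sides being equal to $a\alpha$. Consequently
\begin{align}
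d_x(t(a))=\frac{1-\alpha}{1-a},\qquad \beta\big(1-d_s(t(a))\big)=a\alpha,
\label{eq:dict}
\end{align}
and $t(a)\,d_x(t(a))=\alpha$ whenever $t(a)$ is finite. Combining \eqref{eq:fone}, \eqref{eq:alpha} and \eqref{eq:dict}, we get
\begin{align}
\mu(1)\ge\int d_x(t(a))\,d\nu,\qquad D_*=\int d_s(t(a))\,d\nu .
\label{eq:dist}
\end{align}
Together with \eqref{eq:ww}, the same relations give
\begin{align}
\frac1{Kn}\Big((M+K)n-\E\|\tilde S\|_F^2-\sum_k\E\|\tilde w_k\|^2\Big)\longrightarrow\nu(a\alpha)+\nu\big((1-a)\alpha\big)=\nu(\alpha).
\label{eq:dof}
\end{align}

\subsection{The Rate}

Let $W=(w_1,\ldots,w_K)$. Each auxiliary antenna carries at most $nP$ nats about $S$, and the process $Y$ carries at most $Mn\gamma/2$. These observations are independent given $S$, so
\begin{align}
I(S,W;\F)\le KnR(H)+o(Kn).
\label{eq:upperI}
\end{align}

For a lower bound, fix $T<\infty$ and let $\theta(a)=\min\{t(a),T\}$. This function is Lipschitz on $[0,1]$ and vanishes at $1$. Let $p$ be the standard Gaussian density of $(S,W)$. Given $\F$, let $q$ be the Gaussian density centered at $\E[(S,W)|\F]$ whose exponent is $-\frac12$ times
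\[
\|\tilde S\|_F^2+\sum_k\|\tilde w_k\|^2+\sum_k\tilde x_k^T\theta(A_k)\tilde x_k,
\qquad \tilde x_k=\tilde S^Th_k+\tilde w_k .
\]
Its inverse covariance has determinant $\det(I+(\Sigma\otimes I_n)\Theta)$, where $\Theta$ is block diagonal with blocks $\theta(A_k)$. Nonnegativity of relative entropy gives $I(S,W;\F)\ge\E\log(q/p)$. By \eqref{eq:dof}, this becomes
\begin{align}
\frac{2I(S,W;\F)}{Kn}\ge\frac1{Kn}\E\log\det\big(I+(\Sigma\otimes I_n)\Theta\big)+\nu(\alpha)-\mu(\theta)-o(1).
\label{eq:lowerI}
\end{align}
Since $\theta(1)=0$, we have $\mu(\theta)=\int\theta(a)\,d_x(t(a))\,d\nu\le\nu(\alpha)$.

As a function of $\Theta\succeq0$, the log-determinant has gradient $(\Sigma^{-1}\otimes I_n+\Theta)^{-1}$, whose norm is at most $\|\Sigma\|$. Replacing every block $\theta(A_k)$ by $\theta(A)$ therefore changes its expectation by $O(Kn\sqrt{\Delta_2})=o(Kn)$. After this replacement it equals
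\[
\sum_{i=1}^n\log\det\big(I+\theta(a_i)\Sigma\big),
\]
where $a_1,\ldots,a_n$ are the eigenvalues of $A$. The convergence $\frac1{2K}\log\det(I+t\Sigma)\to r(t)$ is uniform on $[0,T]$. So the first term on the right of \eqref{eq:lowerI} tends to $2\int r(\theta(a))\,d\nu$.

Combining this with \eqref{eq:upperI} and letting $T\to\infty$, we obtain
\begin{align}
r(t_0)-\varepsilon\ge\int r(t(a))\,d\nu .
\label{eq:rate}
\end{align}
In particular, $t(a)$ is finite $\nu$-almost everywhere. By \eqref{eq:success} and \eqref{eq:dist}, either $\int d_x(t(a))\,d\nu\le d_x(t_0)$ or $\int d_s(t(a))\,d\nu\le d_s(t_0)$. In both cases, Lemma~\ref{lem:convex} and Jensen's inequality give $\int r(t(a))\,d\nu\ge r(t_0)$. This contradicts \eqref{eq:rate} and proves Theorem~\ref{thm:converse}. \hfill$\blacksquare$

\section{Summary}

We have determined the limit of distributed compression in a large real i.i.d.\ Rayleigh network at fixed SNR, when each relay knows at most its own channel vector. The Berger--Tung benchmark is the outage threshold at every distortion level, both for reproducing the observations and for estimating the transmitted signals. No lattice or other structured code in this class, however long, improves on it by a fixed amount per relay.

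The proof relies on each channel vector being Gaussian and independent of the other relays' messages. It does not cover encoders that know the whole channel matrix, networks of fixed size, or Haar-rotated covariance matrices with an arbitrary prescribed spectrum.

\appendices

\section{Proof of Lemma~\ref{lem:cavity}}
\label{app:cavity}

Put $L=\lceil K^{1/2}\rceil$, $\eta=K^{-1/4}$ and $\kappa=K^{-1/8}$. Let $\langle\cdot\rangle$ denote the average over $j$ uniform on $\{1,\ldots,L\}$ and $\gamma$ uniform on $[\eta,\eta+\kappa]$. We write $\G_k(j,\gamma)$ to display the parameters.

\emph{The bound on $\Delta_1$.}
Let $m(j,\gamma)=\mmse(\G_k(j,\gamma))$. This function takes values in $[0,1]$ and is nonincreasing in both arguments. By orthogonality, $\frac1n\E\|\rho_k\|^2=\lmmse(\G_k)-\mmse(\G_k)$.

The increment $(Y_\gamma-Y_{\gamma-\eta})/\eta$ is a weak view of strength $\eta$. Applying Lemma~\ref{lem:linear} to $\G_k(j-1,\gamma-\eta)$ gives
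\[
\tfrac1n\E\|\rho_k\|^2\le\delta+\big[m(j,\gamma-\eta)-m(j,\gamma)\big]+C\sqrt{\delta/\eta}+2/M,
\]
where $\delta=m(j-1,\gamma-\eta)-m(j,\gamma-\eta)$. By telescoping, $\langle\delta\rangle\le1/L$, and the bracket averages to at most $\eta/\kappa$. Hence
\begin{align}
\langle\E\Delta_1\rangle=O(K^{-1/8}).
\label{eq:D1}
\end{align}

\emph{The bound on $\Delta_3$.}
For a $\sigma$-field $\G$, let $\Gamma(\G)$ be the $Mn\times Mn$ conditional covariance matrix of $S$. Its $n\times n$ blocks $\Gamma_{il}$ are indexed by pairs of users.

For observation through $Y_\gamma$, the derivative of the minimum mean squared error is $\frac{d}{d\gamma}\E\tr\Gamma=-\E\|\Gamma\|_F^2$; see \cite{Eldan,EM}. We apply this conditionally on the information available at $\gamma=0$. Since $S$ is independent of $H$ and $\E\|S\|_F^2=Mn$, we get
\begin{align}
\big\langle\E\|\Gamma(\G_k)\|_F^2\big\rangle\le\frac{Mn}\kappa,\qquad
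\big\langle\E\big[\|\Gamma(\F)\|_F^2\,\big|\,H\big]\big\rangle\le\frac{Mn}\kappa .
\label{eq:frob}
\end{align}
The matrices $\Cov(z_k|\F)$ are the diagonal blocks of $(H\otimes I_n)\Gamma(\F)(H\otimes I_n)^T$. Their squared Frobenius norms therefore sum to at most $\|H\|^4\|\Gamma(\F)\|_F^2$, and
\begin{align}
\langle\E\Delta_3\rangle=O(K^{1/8}).
\label{eq:D3}
\end{align}

\emph{The bound on $\Delta_2$.}
Define
\[
V(\G)=\frac PM\sum_i\Gamma_{ii}(\G),\qquad Q(\G)=(I+V(\G))^{-1},\qquad \Lambda(\G)=-\E\log\det Q(\G).
\]
Then $V=V(\F)$ and $0\le\Lambda\le nP$.

The function $-\log\det$ is $1$-strongly convex in the Frobenius norm on $\{0\prec Q\preceq I\}$. For $\G\subseteq\G'$, writing $Q=Q(\G)$ and $Q'=Q(\G')$, this gives
\[
-\log\det Q\ge-\log\det Q'-\tr\big(Q\,(V(\G')-V(\G))\big)+\tfrac12\|Q-Q'\|_F^2 .
\]
Since $\E[V(\G')|\G]\preceq V(\G)$, the trace has nonpositive expectation. Hence
\begin{align}
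\E\|Q(\G)-Q(\G')\|_F^2\le2\big(\Lambda(\G)-\Lambda(\G')\big).
\label{eq:strong}
\end{align}
In particular, $\Lambda$ can only decrease as information is added.

The pair $(h_k,x_k)$ is a degraded auxiliary antenna. By \eqref{eq:nested}, it follows that $\Lambda(\F)\ge\Lambda(\G_k(j+1,\gamma))$. Using \eqref{eq:strong} and telescoping in $j$, we obtain
\begin{align}
\big\langle\E\|Q(\G_k)-Q(\F)\|_F^2\big\rangle\le2nP/L .
\label{eq:Q1}
\end{align}

Next, $V_k=\sum_{i,l}h_{ki}h_{kl}\Gamma_{il}(\G_k)$, where $h_k$ is independent of $\G_k$. Each entry is a Gaussian quadratic form whose mean is the corresponding entry of $V(\G_k)$. Summing the variances and using \eqref{eq:frob},
\begin{align}
\big\langle\E\|V_k-V(\G_k)\|_F^2\big\rangle\le\frac{2P^2}{M^2}\big\langle\E\|\Gamma(\G_k)\|_F^2\big\rangle\le\frac{2P^2n}{M\kappa}.
\label{eq:Q2}
\end{align}
We have $A_k-A=Q(\F)-(I+V_k)^{-1}$. The map $U\mapsto(I+U)^{-1}$ is $1$-Lipschitz in the Frobenius norm on positive semidefinite matrices. So \eqref{eq:Q1} and \eqref{eq:Q2} give
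\begin{align}
\langle\E\Delta_2\rangle=O(K^{-1/2}).
\label{eq:D2}
\end{align}

By \eqref{eq:D1}, \eqref{eq:D3} and \eqref{eq:D2}, there is a pair $(j,\gamma)$ for which $K^{1/8}\Delta_1+K^{1/2}\Delta_2+K^{-1/8}\Delta_3$ has expectation $O(1)$. By Markov's inequality, this sum is at most $K^{1/16}$ with probability $1-O(K^{-1/16})$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:direct}}
\label{app:direct}

Choose $t>t_0$ and $\varepsilon>0$ with $r(t)+\varepsilon<R$. For a set $\mathcal I$ of relays, let $H'$ be $H$ with the rows in $\mathcal I$ set to zero. The right-hand side of \eqref{eq:subsets} equals $\frac12|\mathcal I|\log(1+t)+\frac12G_{\mathcal I}(H)$, where
\[
G_{\mathcal I}(H)=\log\det(I+\tau H^TH)-\log\det(I+\tau H'^TH').
\]

The increments of the sequence $k\mapsto\E\log\det(I+\tau\sum_{l\le k}h_lh_l^T)$ are nonincreasing. The mean $\E G_{\mathcal I}$ is the sum of the last $|\mathcal I|$ of them. Therefore the right-hand side of \eqref{eq:subsets} has mean at most
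\[
\frac{|\mathcal I|}K\,\E R_{\rm BT}(H,t)=|\mathcal I|\big(r(t)+o(1)\big).
\]

The gradient of $G_{\mathcal I}$ is
\[
2\tau H(I+\tau H^TH)^{-1}-2\tau H'(I+\tau H'^TH')^{-1}.
\]
Each of the two terms has operator norm at most $1$, and their difference has rank at most $2|\mathcal I|$. Thus $G_{\mathcal I}$ is $\sqrt{8|\mathcal I|}$-Lipschitz in the Frobenius norm. Gaussian concentration gives
\[
\Pr\big(G_{\mathcal I}>\E G_{\mathcal I}+\varepsilon|\mathcal I|\big)\le e^{-\varepsilon^2|\mathcal I|M/(16P)} .
\]
The sum of these bounds over all nonempty $\mathcal I$ is $(1+e^{-\varepsilon^2M/(16P)})^K-1$, which tends to zero.

Hence \eqref{eq:subsets} holds for all $\mathcal I$ with probability tending to one. The normalized traces in \eqref{eq:BTdist} converge in probability to $d_x(t)<d_x(t_0)$ and $d_s(t)<d_s(t_0)$. For each $K$, Theorem~\ref{thm:BT} and dominated convergence over $H$ let us choose $n$ so large that the additional probability of missing either target is at most $1/K$. \hfill$\blacksquare$

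\end{document}
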